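\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\D}{\Delta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\wij}{w_{i\to j}}
\newcommand{\n}[1]{\mathsf{#1}}

\title{\textsc{\Large Arbitrarily Many Phase Transitions for Systems of Excitatory Spiking Neurons with Graded Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We study a stochastic model for a countable network of purely excitatory neurons. A neuron with integer membrane potential $k$ spikes at rate $\phi(k)$, which resets it to $0$ and raises the potentials of its targets. Each unit of potential leaks away at rate $\g>0$. The function $\phi$ is common to all neurons, non-decreasing, of at most polynomial growth, and satisfies $\phi(0)=0<\phi(1)$. For the hard threshold, where $\phi$ is constant on the positive integers, more leakage can only reduce the activity. We show that no other such $\phi$ has this property on all networks, and that for every other $\phi$ the phases can come in any order. Let $\D=\sup\phi-\phi(1)$. Given three disjoint compact subsets of $(0,\D)$, we construct periodic weights on a homogeneous tree of identical finite columns of neurons such that the activity dies out for $\g$ in the first set, survives globally but not locally in the second, and survives locally in the third. A version with two phases holds on $\Z^d$, $d\geq2$, with periodic weights of finite range. If weights and degrees may be unbounded, the set of $\g\in(0,\D)$ at which a network survives can be any $F_\sigma$ set, and no other set. For instance, with $\phi(k)=k$ there is a network that survives if and only if $\g$ is rational. When $\phi$ is constant on $\{2,3,\dots\}$, the range $(0,\D)$ cannot be enlarged.
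\end{abstract}

\noindent{\bf AMS 2010 Mathematics Subject Classification.} 60K35, 60G55, 92B20

\medskip
\noindent{\bf Key words and phrases:} spiking neurons, leakage, re-entrant phase transition, non-monotonicity, trees

\section{Introduction}\label{SEC1}

This article is about the way in which the fate of a network of spiking neurons depends on the strength of leakage. The state of the network is a configuration $\xi_t$ that assigns a non-negative integer membrane potential to each neuron. A neuron $i$ with potential $k$ spikes at rate $\phi(k)$. It then returns to potential $0$, and each of its neighbors $j$ gains $\wij\geq0$ units. Independently of this, every unit of potential disappears at rate $\g$. There is no inhibition and no spontaneous activity, and a higher potential never gives a lower spiking rate.

The model belongs to the family introduced by Galves and L\"ocherbach~\cite{GL}. Ferrari, Galves, Grigorescu and L\"ocherbach~\cite{FGGL} proved that there is a critical leakage for a version on $\Z$ in which a leak erases the whole potential. The unit-by-unit leakage used here is that of Nascimento~\cite{Nas}. He showed that on homogeneous trees of large degree there are at least two phase transitions, as Pemantle~\cite{Pem} had found for the contact process. As $\g$ grows, the activity first survives locally, then survives only by moving away to infinity, and finally dies out.

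Both papers take the {\it hard threshold} $\phi(k)=\mathbf 1\{k\geq1\}$ as rate function. A coupling then shows that survival is monotone in $\g$ (see \cite[Lemma 5]{FGGL} and \cite[Lemma A.1]{Nas}), and this is what allows the phases to be described by critical values. Graded rates are more realistic. Romaro, Najman and Andr\'e~\cite{RNA} simulated the model of~\cite{FGGL} with linear and sigmoid rates, and Laxa~\cite{Laxa} proved metastability for an exponential rate on complete graphs. For graded rates the usual coupling breaks down, because extra potential can make a neuron spike, and hence reset, earlier. One may ask whether this is only a technical difficulty. Does an excitatory network always have a critical leakage? If it does not, how many phase transitions can it have?

We prove that, among non-decreasing rate functions of at most polynomial growth with $\phi(0)=0<\phi(1)$, the multiples of the hard threshold are the only ones for which survival is monotone in $\g$ on every network. For all the others there is no restriction on the order of the phases in the interval $(0,\D)$, where $\D=\sup\phi-\phi(1)$. For the linear rate this interval is the whole half-line. Any finite pattern of the three phases of~\cite{Nas} is produced by a periodic network on a tree of finite columns. Any finite pattern of survival and extinction is produced by periodic finite-range weights on $\Z^d$, $d\geq2$. When weights and degrees are allowed to be unbounded, we determine all possible sets of survival in $(0,\D)$: they are the $F_\sigma$ sets.

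The mechanism is synchronization. A weakly excited population emits a long volley of spikes, which gives the activity many chances to pass a bottleneck. An additional strong input compresses the volley. The bottleneck may then turn it into a single spike, and a single spike is easily lost. Leakage helps by removing the additional input. That a synchronizing excitatory input can switch off sustained activity was observed in other neuronal models by Gutkin et al.~\cite{Gut}. Here the effect is visible only in the probability of a rare event, and we amplify it with the series--parallel scheme of Moore and Shannon~\cite{MS}. The main difficulty in doing so is that a circuit may receive an arbitrary train of spikes, and no comparison principle is available to control its response.

Non-monotone behavior on specially built graphs is known for other models. Examples are the Ising model in a field~\cite{ST}, the hard-core and Widom--Rowlinson models~\cite{BHW}, the two-type Richardson model~\cite{DH} and the zombie infection model~\cite{BBM}. Our networks are also built for the purpose, and they have no directed cycles. We make no claim about nearest-neighbor weights on trees or lattices, or about the total leaks of~\cite{FGGL}. We do not know whether every $F_\sigma$ subset of a compact interval in $(0,\D)$ can be obtained with bounded weights and degrees.

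Section~\ref{SEC2} defines the model and states Theorems~\ref{Thm1}--\ref{Thm3}, together with Theorem~\ref{Thm4} on finite circuits, from which they are derived. Theorem~\ref{Thm4} is proved in Section~\ref{SEC3} and the other three in Section~\ref{SEC4}. The appendix treats non-explosion and gives the coupling that shows the bound $\D$ to be sharp for rates that are constant on $\{2,3,\dots\}$.

\section{Model Definition and Main Results}\label{SEC2}

The process is specified by four ingredients.
\begin{enumerate}[wide,label={(\roman*)}]
\item A connected, locally finite graph $G=(V,E)$ of neurons, with a distinguished neuron $o$.

\item Non-negative integer weights $\wij$, which vanish unless $i\neq j$ and $\{i,j\}\in E$. We call $(G,w,o)$ a {\it network}. It is {\it bounded} if its degrees and weights are bounded, which is the setting of~\cite{Nas}.

\item A rate function $\phi:\Z_+\to[0,\infty)$. Throughout the article we assume that
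\begin{align}\label{A}
\phi\text{ is non-decreasing},\qquad \phi(0)=0<\phi(1),\qquad \phi(k)\leq Ck^r\quad(k\geq1)
\end{align}
for some $C<\infty$ and $r\geq0$. We write
\[
\phi_1=\phi(1),\qquad \phi_\infty=\sup_k\phi(k),\qquad \D=\phi_\infty-\phi_1\in[0,\infty].
\]

\item A leakage parameter $\g>0$.
\end{enumerate}

Let $e_i$ be the configuration with one unit at $i$ and none elsewhere. The process $\xi_t$ lives on the configurations $\xi\in\Z_+^V$ with $|\xi|=\sum_i\xi(i)<\infty$, starts from $e_o$, and has generator
\begin{align}\label{G}
\mathcal Lf(\xi)=\sum_{i\in V}\phi(\xi(i))\big(f(\xi^{i})-f(\xi)\big)+\g\sum_{i\in V}\xi(i)\big(f(\xi-e_i)-f(\xi)\big),
\end{align}
where $\xi^i=\xi-\xi(i)e_i+\sum_j\wij e_j$. A neuron with potential $0$ is {\it at rest}. We admit only networks on which $\xi_t$ does not explode, for any $\g>0$. By Lemma~\ref{LemNE}, this includes all bounded networks.

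We use the following graphical representation. When $i$ spikes and $\wij>0$, neuron $j$ receives a {\it packet} of $\wij$ units. Each unit is given an independent exponential lifetime of rate $\g$. It is removed at the end of its lifetime or at the next spike of its neuron, whichever comes first. Each neuron $i$ also has an independent Poisson process $\Pi_i$ of unit intensity on $(0,\infty)^2$. It spikes at time $t$ if $\Pi_i$ has a point $(t,y)$ whose {\it mark} $y$ is at most $\phi(\xi_{t-}(i))$. Note that
\begin{align}\label{count}
\text{a neuron initially at rest emits no more spikes than it receives packets.}
\end{align}

The process {\it survives (globally)} if $\p(|\xi_t|\geq1\text{ for all }t)>0$, and {\it dies out} otherwise. Up to a null set, the event in question is that there are infinitely many spikes. The process {\it survives locally} if, with positive probability, some neuron spikes infinitely often. Since weights may vanish, we do not require this neuron to be $o$.

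As in~\cite{Nas}, we arrange the homogeneous tree $\T_d$ of degree $d$ in levels indexed by $\Z$, so that each vertex has one parent and $d-1$ children. A {\it periodic network over $\T_d$} has $V=\T_d\times F$ for a finite set $F$, so that each vertex carries a {\it column} of neurons. The weight from $(x,f)$ to $(y,f')$ vanishes unless $y$ is $x$, the parent of $x$, or a child of $x$. It depends only on $f$, on $f'$ and on which of these three cases holds. Such a network is bounded. Our main result is the following.

\begin{Thm}\label{Thm1}
Let $\phi$ satisfy~\eqref{A} with $\D>0$, let $d\geq3$, and let $\Gamma_0,\Gamma_1,\Gamma_2$ be disjoint compact subsets of $(0,\D)$. There is a periodic network over $\T_d$ on which the process
\begin{enumerate}[label={(\alph*)},nosep]
\item dies out for all $\g\in\Gamma_0$;
\item survives globally but not locally for all $\g\in\Gamma_1$;
\item survives locally, in the column of $o$, for all $\g\in\Gamma_2$.
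\end{enumerate}
\end{Thm}

Taking interlaced finite sets, we obtain any prescribed number of changes between extinction and survival, or more. In the other direction, Lemma~\ref{LemMon} shows that if $\phi$ is constant on $\{2,3,\dots\}$, then survival at some $\g\geq\D$ implies survival at all smaller values. For these rate functions, the interval $(0,\D)$ in Theorems~\ref{Thm1}--\ref{Thm3} is therefore the largest possible. The case $\D=0$ of that lemma, combined with Theorem~\ref{Thm1}, characterizes the hard threshold.

\begin{Cor}
For $\phi$ satisfying~\eqref{A}, the following are equivalent.
\begin{enumerate}[label={(\alph*)},nosep]
\item On every bounded network, survival at $\g$ implies survival at all $\g'\in(0,\g)$.
\item $\phi$ is constant on the positive integers.
\end{enumerate}
\end{Cor}

The alternation of survival and extinction does not need the geometry of a tree.

\begin{Thm}\label{Thm2}
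Let $\phi$ satisfy~\eqref{A} with $\D>0$, let $d\geq2$, and let $A,B$ be disjoint compact subsets of $(0,\D)$. There are weights on $V=\Z^d$, of finite range and invariant under translations by $p\Z^d$ for some $p\geq1$, for which the process started at the origin survives for all $\g\in A$ and dies out for all $\g\in B$.
\end{Thm}

Without boundedness there is a complete classification. Recall that a subset of $(0,\D)$ is an $F_\sigma$ set if it is a countable union of compact sets.

\begin{Thm}\label{Thm3}
Let $\phi$ satisfy~\eqref{A} with $\D>0$, and let $A\subset(0,\D)$. There is a network, not necessarily bounded, with
\[
\{\g\in(0,\D):\text{ the process survives}\}=A
\]
if and only if $A$ is an $F_\sigma$ set.
\end{Thm}

\begin{Cor}
For $\phi(k)=k$ there is a network, not necessarily bounded, that survives at $\g>0$ if and only if $\g$ is rational. There is none that survives exactly at the irrational values.
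\end{Cor}

These theorems rest on a statement about finite systems. A {\it circuit} $H$ consists of finitely many neurons, one of which is the {\it output neuron}, and an external {\it source}. There are weights between the neurons and from the source to the neurons, and the positive weights form no directed cycle. An {\it input} is a finite sequence of times $t_1<\dots<t_n$, $n\geq1$, at which the source spikes. All neurons start at rest, and $N$ denotes the total number of spikes of the output neuron. The circuit {\it transmits} if $N\geq1$. Its {\it transmission probability} and its {\it gain} are
\[
\theta_H(\g)=\p(N\geq1)\ \text{ for an input of one spike},\qquad g_H(\g)=\sup_{\text{inputs}}\frac{\E N}{n}.
\]

\begin{Thm}\label{Thm4}
Let $\phi$ satisfy~\eqref{A} with $\D>0$, let $A,B$ be disjoint compact subsets of $(0,\D)$, and let $\eps>0$. There is a circuit $H$ such that
\begin{enumerate}[label={(\alph*)},nosep]
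\item for $\g\in A$, an input of one spike gives $\p(N=1)\geq1-\eps$;
\item for $\g\in B$, we have $g_H(\g)\leq\eps$.
\end{enumerate}
\end{Thm}

We call such a circuit an {\it $(A,B,\eps)$-filter}. The proof has three steps. We first build, for any $\g_1<\g_2<\D$, a circuit that transmits better at $\g_2$ than at $\g_1$. We then show that a long line of neurons merges nearby spikes, uniformly over all inputs, which lets us bound the gain in terms of the transmission probability. Finally we combine circuits in series and in parallel.

\section{Construction of Filters --- Proof of Theorem~\ref{Thm4}}\label{SEC3}

Suppose that a packet of $W$ units reaches neuron $i$ at time $t$, and let $Z(s)$ be the number of its units whose lifetime exceeds $s$. The {\it free delay} of the packet is
\[
X=\inf\{s>0:\ (t+s,y)\in\Pi_i\text{ for some }y\leq\phi(Z(s))\}\in(0,\infty].
\]
It is the time the neuron would take to spike if it held nothing else. Let $t'\leq\infty$ be the first spike of $i$ after $t$. Until $t'$, the potential at time $t+s$ is at least $Z(s)$. Hence
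\begin{align}\label{free}
t'\leq t+X.
\end{align}
If $i$ starts at rest, equality holds unless another packet reaches $i$ before $t'$ and after the last spike (if any) of $i$ before $t$.

When there are no directed cycles, the arrival times of packets at $i$ are independent of $\Pi_i$ and of the lifetimes at $i$. Given everything upstream of $i$, the free delay of a packet therefore has a law that depends only on $W$ and $\g$. We use this repeatedly. We write $X_W$ for a variable with this law, and $\zeta_W$ for the minimum of $X_W$ and the extinction time of $Z$. Thus $\zeta_W=X_W$ whenever $X_W<\infty$.

\begin{Lem}\label{Lem1}
\begin{enumerate}[wide,label={(\alph*)}]
\item We have
\[
q_W(\g):=\p(X_W=\infty)=\prod_{k=1}^W\frac{k\g}{k\g+\phi(k)},
\]
which is increasing in $\g$. As $W\to\infty$, $\phi(nW)^pq_W(\g)\to0$ for all integers $n,p\geq1$, and $q_W(\g_1)/q_W(\g_2)\to0$ for $\g_1<\g_2$.

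\item On $(0,\infty)$, the law of $X_W$ has a density bounded by $\phi(W)$. For $W=1$ the density is $\phi_1e^{-(\phi_1+\g)s}$. For $s>0$ we have $\p(X_W>s)\leq q_W(\g)+e^{-\phi_1s}$, and $\p(X_W>s)\to e^{-\phi_\infty s}$ as $W\to\infty$.

\item We have $(\phi(W)+\g)^{-1}\leq\E\zeta_W\leq\phi_1^{-1}$ and $\E\zeta_W^2\leq2\phi_1^{-1}\E\zeta_W$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) At level $k$, a leak comes before a spike with probability $k\g/(k\g+\phi(k))$. This gives the formula. Since $\phi(k)\geq\phi_1$, we have $q_W\to0$, which proves the first limit for bounded $\phi$. If $\phi$ is unbounded, then for each $a>0$ the $k$th factor is eventually at most $(1+a/k)^{-1}$. So $q_W=O(W^{-a})$ for every $a$, and the first limit follows from~\eqref{A}. For the second,
\[
\frac{q_W(\g_1)}{q_W(\g_2)}=\prod_{k=1}^W\frac{k+\phi(k)/\g_2}{k+\phi(k)/\g_1}\leq\prod_{k=1}^W\frac{k+\phi_1/\g_2}{k+\phi_1/\g_1}\to0.
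\]

(b), (c) We have $\p(X_W>s\mid Z)=\exp(-\int_0^s\phi(Z(x))\,dx)$. This gives the claims about the density. It also gives the limit, because $Z(s)\to\infty$ in probability as $W\to\infty$. While $Z\geq1$ the spiking rate is at least $\phi_1$, so $\p(\zeta_W>s+x\mid\zeta_W>s)\leq e^{-\phi_1x}$. This yields the tail bound, the upper bound on $\E\zeta_W$, and
\[
\E\zeta_W^2=2\int_0^\infty\E(\zeta_W-s)^+ds\leq\frac2{\phi_1}\int_0^\infty\p(\zeta_W>s)\,ds.
\]
Finally, $\zeta_W$ is at least the minimum of the lifetime of one given unit and the waiting time for a mark below $\phi(W)$.
\end{proof}

A {\it line of length $L$ and weight $W$} is the circuit with neurons $1,\dots,L$, in which the source feeds neuron $1$ and neuron $l$ feeds neuron $l+1$, all with weight $W$. Its output neuron is $L$. By~\eqref{count}, its gain is at most $1$. A single input spike is transmitted with probability $(1-q_W)^L$, and its delay is the sum of $L$ independent free delays.

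The next proposition is the source of all the non-monotonicity in this article.

\begin{Pro}\label{Prop1}
If $0<\g_1<\g_2<\D$, there is a circuit $H$ with $\theta_H(\g_1)<\theta_H(\g_2)$.
\end{Pro}

\begin{proof}
The circuit contains a {\it trigger line} of length $\ell$ and weight $v$, and a {\it load line} of length $m$ and weight $W$, both fed by the source. Its other neurons are $\n T$, the {\it cells} $\n C_1,\dots,\n C_K$, a neuron $\n D$, and the output neuron $\n O$. For $1\leq i\leq K$, the remaining weights are
\[
\text{trigger line}\xrightarrow{\ 1\ }\n T\xrightarrow{\ W\ }\n C_i,\qquad
\text{load line}\xrightarrow{\ 1\ }\n C_i,\qquad
\n C_i\xrightarrow{\ u\ }\n D\xrightarrow{\ u\ }\n O.
\]
The source spikes once, at time $0$. Let $\tau$ and $\sigma$ be the output times of the trigger line and of the load line, infinite if the line does not transmit. They are independent.

\medskip\noindent{\it Step 1: choice of the parameters.}
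Let $\nu=\phi_1+\g_2<\phi_\infty$. Take $r$ as in~\eqref{A}, with $r=0$ if $\phi$ is bounded. In both the bounded and the unbounded case we can fix $\rho\in(0,\phi_\infty)$ and $\alpha,\delta>0$ with
\begin{align}\label{expo}
1+r+(1+2\nu)\delta<\alpha<\rho/\nu.
\end{align}
Next fix $s>1$ and $u$ such that, for two independent copies of $X_u$,
\begin{align}\label{su}
\p_{\g_2}(X_u+X_u'>s-1)\leq e^{-\rho s}.
\end{align}
This is possible by Lemma~\ref{Lem1}(b). Indeed, as $u\to\infty$ the left side tends to $(1+\phi_\infty(s-1))e^{-\phi_\infty(s-1)}$, or to $0$ if $\phi$ is unbounded, and this limit is below $e^{-\rho s}$ for large $s$. By Lemma~\ref{Lem1}(a), we can fix $v$ such that the numbers $a_j=-\log(1-q_v(\g_j))$ satisfy $a_1/a_2\leq\delta/\alpha$. Put $\mu=\E_{\g_1}(X_v\mid X_v<\infty)$.

Now let $K\geq2$ be large, and set
\[
\ell=\lceil a_2^{-1}\alpha\log K\rceil,\qquad y=\ell\mu+\delta\log K,\qquad m=\lceil y/\E_{\g_1}\zeta_W\rceil,\qquad\beta=\phi(2Ku).
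\]
Let $M$ be the maximum of $K$ independent copies of $X_W$. We choose $W=W(K)$ so large that
\begin{align}\label{W}
m\,q_W(\g_2)\leq K^{-\alpha}\qquad\text{and}\qquad\E_{\g_1}e^{-\beta M}\geq\frac1{2K}.
\end{align}
The first inequality holds for large $W$ by Lemma~\ref{Lem1}(a), since $m\leq1+y(\phi(W)+\g_1)$. For the second we use Lemma~\ref{Lem1}(b). If $\phi$ is unbounded, then $M\to0$ in probability. If $\phi$ is bounded, then $\beta\leq\phi_\infty$, and $e^{-\phi_\infty M}$ converges in law to the minimum of $K$ independent uniform variables on $[0,1]$, whose mean is $1/(K+1)$.

Below, $c$ denotes positive constants that do not depend on $K$ or $W$.

\medskip\noindent{\it Step 2: failure is rare at $\g_2$.}
The trigger line transmits with probability $e^{-\ell a_2}\leq K^{-\alpha}$. By~\eqref{W}, the load line fails with probability at most $K^{-\alpha}$. Suppose that neither happens. Each cell then receives one unit at time $\sigma$ and nothing else. So the cells spike independently, at time $\sigma+x$ with density $\phi_1e^{-\nu x}$.

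Consider the windows $(\sigma+js,\sigma+(j+1)s]$ for $0\leq j<J=\lceil\alpha\log K/(\rho s)\rceil$. Since $js\leq\alpha\rho^{-1}\log K$, a given cell spikes in the first unit of time of a given window with probability at least $cK^{-\alpha\nu/\rho}$. The probability that some window has no cell spike in its first unit of time is therefore at most $J\exp(-cK^{1-\alpha\nu/\rho})$. By~\eqref{expo}, this is at most $K^{-\alpha}$ for large $K$.

Condition on the spikes of the cells, and suppose that each window has such a spike. Apply~\eqref{free} to the packet that it sends to $\n D$, and then to the packet that the next spike of $\n D$ sends to $\n O$. By~\eqref{su}, given the history of $\n D$ and $\n O$ before the window, $\n O$ spikes in the window with probability at least $1-e^{-\rho s}$. So $\n O$ never spikes with probability at most $e^{-\rho sJ}\leq K^{-\alpha}$. Altogether,
\begin{align}\label{up}
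1-\theta_H(\g_2)\leq4K^{-\alpha}.
\end{align}

\medskip\noindent{\it Step 3: failure is less rare at $\g_1$.}
The trigger line transmits with probability $e^{-\ell a_1}\geq cK^{-\delta}$. Given that it does, $\tau$ has mean $\ell\mu$ and variance $O(\log K)$. Outside an event of probability at most $K^{-\alpha}$, $\sigma$ equals a sum of $m$ independent copies of $\zeta_W$. By Lemma~\ref{Lem1}(c), this sum has mean in $[y,y+1/\phi_1]$ and variance $O(\log K)$, uniformly in $W$. Chebyshev's inequality gives, for large $K$,
\[
\p_{\g_1}\big(\tau<\sigma<\tau+2\delta\log K\big)\geq cK^{-\delta}.
\]
On this event, $\n T$ spikes during $(\sigma,\sigma+1/\beta)$ with conditional probability at least
\[
\beta^{-1}\phi_1\exp\big(-\nu(2\delta\log K+1/\phi_1)\big)\geq cK^{-r-2\nu\delta}.
\]
Suppose that it does. Each cell then receives a last packet, of size $W$. Let $M$ be the largest of the free delays of these packets. By~\eqref{free}, all spikes of the cells occur during $I=[\sigma,\sigma+1/\beta+M]$. Each cell spikes at most twice, so the spiking rate of $\n D$ never exceeds $\beta$. By~\eqref{W}, the conditional probability that $\Pi_{\n D}$ has no mark below $\beta$ during $I$ is $e^{-1}\E_{\g_1}e^{-\beta M}\geq c/K$. In that case $\n D$ does not spike before it has received all its packets, so it spikes at most once. Then $\n O$ never spikes with probability at least $q_u(\g_1)$. Multiplying these bounds,
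\begin{align}\label{low}
1-\theta_H(\g_1)\geq cK^{-1-r-(1+2\nu)\delta}.
\end{align}
By~\eqref{expo}, the bound~\eqref{low} exceeds the bound~\eqref{up} for large $K$.
\end{proof}

This circuit may emit many spikes. To use it repeatedly, we need to merge them into one. A {\it $T$-burst} of a sequence of spikes is a maximal run of consecutive spikes with gaps at most $T$.

\begin{Lem}\label{Lem2}
Let $b,T,\eps>0$. There is a line such that, for all $\g\leq b$ and every input of $n$ spikes forming $k$ $T$-bursts,
\[
\E N\leq k+\eps n\qquad\text{and}\qquad\p(N\geq1)\geq1-\eps.
\]
\end{Lem}

\begin{proof}
Fix an integer $R\geq2/\eps$. We take a large weight $W$ and the length $L=\lceil q_W(b)^{-1/2}\rceil$, and put $h=2\phi_1^{-1}\log L$. By Lemma~\ref{Lem1}, as $W\to\infty$,
\begin{align}\label{LW}
L\to\infty,\qquad\phi(W)=o(L^{1/4}),\qquad\sup_{\g\leq b}L\,\p_\g(X_W>h)\to0.
\end{align}
By~\eqref{free}, $\p(N=0)\leq Lq_W(b)\to0$. This proves the second claim.

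For the first, we follow each input spike along the line. Let $t_i^0=t_i$, and let $t_i^l$ be the first spike of neuron $l$ after $t_i^{l-1}$, or $\infty$ if there is none. These times are non-decreasing in $i$. Every spike of neuron $l$ equals some $t_i^l$, by induction on $l$, because a spike needs a packet received since the previous spike. The {\it class} of $i$ at step $l$ is $\{j:t_j^l=t_i^l\}$. It can only grow with $l$. By the case of equality in~\eqref{free}, if $t_i^l<\infty$ and the class of $i$ does not grow at step $l$, then $t_i^l-t_i^{l-1}$ is the free delay of the packet delivered at time $t_i^{l-1}$.

Let $B_i=\{t_i^L<t_{i+1}^L<\infty\}$. Looking at the smallest index in each final class, we see that
\[
N\leq k+\#\{i:\ t_{i+1}-t_i\leq T\text{ and }B_i\text{ occurs}\}.
\]
On $B_i$, the index $i$ is the largest element of its final class. So there are at most $n/R\leq\eps n/2$ indices $i$ for which $B_i$ occurs and the final class has more than $R$ elements. Let $B_i'$ be the event that $B_i$ occurs and the final class of $i$ has at most $R$ elements. It suffices to prove that $\p(B_i')\to0$ as $W\to\infty$, uniformly in $\g\leq b$, in the input, and in $i$ with $t_{i+1}-t_i\leq T$.

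Fix such an $i$, and define $Y_l,Y_l'$ for $1\leq l\leq L$ as follows. Suppose first that $t_i^{l-1}<t_{i+1}^{l-1}<\infty$. Let $Y_l'$ be the free delay of the packet that reaches neuron $l$ at time $t_{i+1}^{l-1}$. Let $Y_l$ be the free delay of the packet that reaches it at time $t_i^{l-1}$, computed after replacing the part of $\Pi_l$ beyond time $t_{i+1}^{l-1}$ by an independent copy. In all other cases, let $Y_l,Y_l'$ be fresh independent copies of $X_W$. Given everything used at the earlier steps, $Y_l$ and $Y_l'$ are independent with the law of $X_W$. Hence all $2L$ variables are independent and identically distributed.

Suppose that $B_i'$ occurs and that all these variables are at most $h$. By~\eqref{free}, $t_{i+1}^l-t_{i+1}^{l-1}\leq Y_l'$. Also $t_i^l\leq t_{i+1}^{l-1}$, since otherwise $t_i^l=t_{i+1}^l$. So at a step where the class of $i$ does not grow, the replacement of $\Pi_l$ has no effect and $t_i^l-t_i^{l-1}=Y_l$. At the other steps, of which there are at most $R$, we have $t_i^l-t_i^{l-1}\geq0\geq Y_l-h$. Therefore, with $z=T+Rh$,
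\[
0<t_{i+1}^l-t_i^l\leq z+S_l\quad\text{for all }l\leq L,\qquad\text{where }S_l=\sum_{j=1}^l(Y_j'\wedge h-Y_j\wedge h).
\]
It follows that
\begin{align}\label{Bi}
\p(B_i')\leq2L\,\p(X_W>h)+\p\Big(\min_{l\leq L}S_l>-z\Big).
\end{align}

The walk $S$ is symmetric, with steps bounded by $h$. Reflection at its first visit to $(-\infty,-z]$ gives $\p(\min_{l\leq L}S_l\leq-z)\geq2\p(S_L\leq-z-h)$. So the last term of~\eqref{Bi} is at most $\p(|S_L|<z+h)$.

Write $Q(Y,x)=\sup_a\p(a\leq Y\leq a+x)$. The Kolmogorov--Rogozin inequality~\cite{Rog} states that $Q(S_L,x)\leq C_0\,[L(1-Q(S_1,x))]^{-1/2}$ for sums of independent identically distributed variables, with an absolute constant $C_0$. For $x=1/(4\phi(W))$ and large $W$, Lemma~\ref{Lem1}(b) gives
\[
Q(S_1,x)\leq Q(X_W\wedge h,x)\leq\tfrac14+\p(X_W>h)\leq\tfrac12.
\]
Covering $(-z-h,z+h)$ by intervals of length $x$, we get
\[
\p(|S_L|<z+h)\leq\big(1+8(z+h)\phi(W)\big)\,C_0\sqrt{2/L}.
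\]
Since $z+h=O(\log L)$, both terms of~\eqref{Bi} tend to $0$ by~\eqref{LW}.
\end{proof}

Two circuits are put {\it in series} by using the output neuron of the first as the source of the second. The output of the first is independent of the randomness of the second, so the gain of the combination is at most the product of the gains.

We also need to know that a circuit forgets its past. List the neurons of $H$ as $i_1,\dots,i_p$, so that all positive weights point forward. Starting from time $t$, wait for a mark below $\phi_1$ in $\Pi_{i_1}$, then for one in $\Pi_{i_2}$, and so on up to $i_p$. We call the total waiting time $\Sigma(t)$ the {\it sweep time}. It has the law of a sum $\Sigma$ of $p$ independent exponential variables of rate $\phi_1$. If the source is silent after $t$, then $i_1,\dots,i_j$ are at rest from the $j$th of these marks onwards. Thus, whatever the state at time $t$, the circuit is at rest from time $t+\Sigma(t)$ until the first spike of the source after $t$.

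\begin{Pro}\label{Prop2}
Let $H$ be a circuit and $b,\eps>0$. There is a circuit $H^*$, made of $H$ followed by a line, such that for all $\g\leq b$:
\begin{enumerate}[label={(\alph*)},nosep]
\item $g_{H^*}(\g)\leq\max\{\theta_H(\g),\frac12\}+\eps$;
\item for an input of one spike, $\theta_H(\g)-\eps\leq\p(N=1)\leq\p(N\geq1)\leq\theta_H(\g)$.
\end{enumerate}
\end{Pro}

\begin{proof}
Choose $U\geq1$ with $\E(2+\Sigma;\,\Sigma>U)\leq\eps/4$, and let $T=3U$. Feed $H$ with an input $t_1<\dots<t_n$, and let $k$ be the number of $T$-bursts in its output. Call the first spike of such a burst an {\it opening}. An interval of length at most $T$ contains at most one opening. Every output spike lies in one of the intervals $[t_i,t_i+U]$ or $(t_i+U,t_i+\Sigma(t_i)]$. An interval of the second kind contains at most $(1+\Sigma(t_i))\mathbf 1\{\Sigma(t_i)>U\}$ openings.

Call $t_i$ {\it isolated} if no other input spike is within distance $U$ of it. In that case $H$ is at rest just before $t_i$, except with probability at most $\p(\Sigma>U)$. So the expected number of openings in $[t_i,t_i+U]$ is at most $\theta_H+\p(\Sigma>U)$.

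The other input spikes form runs of at least two spikes with gaps at most $U$. Cut each run into groups of two or three consecutive spikes. For each group, the union of the intervals $[t_i,t_i+U]$ is an interval of length at most $T$, and contains at most one opening. This is at most $\frac12$ per input spike. Adding up,
\[
\E k\leq n\big(\max\{\theta_H,\tfrac12\}+\eps/4\big),\qquad\text{and}\qquad\E k\leq\theta_H+\eps/4\ \text{ if }n=1.
\]

By~\eqref{count}, $H$ emits at most $\kappa n$ spikes, for some $\kappa\geq1$ depending only on $H$. Append the line given by Lemma~\ref{Lem2} with parameters $b$, $T$ and $\eps/(4\kappa)$. Then $\E N\leq\E k+\eps n/4$, which proves (a). For $n=1$ we get $\E N\leq\theta_H+\eps/2$ and $\theta_H-\eps/4\leq\p(N\geq1)\leq\theta_H$. Now (b) follows from
\begin{align}\label{one}
\p(N=1)\geq2\p(N\geq1)-\E N.
\end{align}
\end{proof}

A {\it collector} for a family of circuits is a new neuron fed by all their output neurons with one large weight $W$. By~\eqref{count}, it emits no more spikes than they do together. By~\eqref{free}, if one of them transmits, the collector spikes with conditional probability at least $1-q_W$. Circuits are put {\it in parallel} by giving them a common source and a collector, which becomes the output neuron.

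\begin{proof}[Proof of Theorem~\ref{Thm4}]
By enlarging $A$ and $B$, we may assume that they are not empty. Choose $[a,b]\subset(0,\D)$ containing both. After one input spike, a circuit makes a bounded number of jumps, with probabilities that are rational in $\g$. So each $\theta_H$ is continuous. Let $\mathcal A$ be the closure of the set of these functions in the uniform norm on $[a,b]$.

By Proposition~\ref{Prop2}(b), the transmission probability of $H_1^*$ followed by $H_2$ can be made uniformly close to $\theta_{H_1}\theta_{H_2}$. That of $H_1$ and $H_2$ in parallel is within $q_W(b)$ of $\theta_{H_1}\oplus\theta_{H_2}$, where $f\oplus f'=1-(1-f)(1-f')$. Hence $\mathcal A$ is closed under products and under $\oplus$.

Call a pair $(A',B')$ of subsets of $[a,b]$ {\it separable} if some sequence in $\mathcal A$ tends uniformly to $1$ on $A'$ and to $0$ on $B'$. Let $x\in A$ and $y\in B$. There is $f\in\mathcal A$ with $f(x)>f(y)$. If $x>y$, this is Proposition~\ref{Prop1}. If $x<y$, take a line of length $1$ and weight $1$. Choose $f(y)<c''<c<c'<f(x)$. Following Moore and Shannon~\cite{MS}, consider
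\[
f_n=1-(1-f^n)^{\lceil c^{-n}\rceil}\in\mathcal A.
\]
Where $f\geq c'$ we have $1-f_n\leq\exp(-(c'/c)^n)$, and where $f\leq c''$ we have $f_n\leq2(c''/c)^n$. So $x$ and $y$ have neighborhoods that form a separable pair.

We now argue as in the lattice form of the Stone--Weierstrass theorem. Fix $x$, cover $B$ by finitely many of these neighborhoods, and multiply the corresponding functions. This gives a neighborhood $A_x$ of $x$ with $(A_x,B)$ separable. Then cover $A$ by finitely many of the $A_x$ and apply $\oplus$. It follows that $(A,B)$ is separable.

Finally, choose $j\geq1$ with $(2/3)^j\leq\eps$, and let $\eta=\min\{1/6,\eps/(2j)\}$. There is a circuit $H$ with $\theta_H\geq1-\eta$ on $A$ and $\theta_H\leq\frac12$ on $B$. Apply Proposition~\ref{Prop2} with accuracy $\eta$. On $A$, the circuit $H^*$ turns one spike into exactly one with probability at least $1-2\eta$. On $B$, its gain is at most $2/3$. So $j$ copies of $H^*$ in series form an $(A,B,\eps)$-filter.
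\end{proof}

\section{Prescribing the Phases --- Proofs of Theorems~\ref{Thm1}--\ref{Thm3}}\label{SEC4}

On a tree, we place filters so that the activity is either a supercritical branching process or has a summable first moment.

\begin{proof}[Proof of Theorem~\ref{Thm1}]
Let $\eps=1/(30d)$, and choose $W$ with $q_W\leq\eps$ on $\Gamma_0\cup\Gamma_1\cup\Gamma_2$. The column at $x\in\T_d$ consists of four neurons $\n s_x,\n g_x,\n h_x,\n r_x$ and two filters:
\begin{itemize}[nosep]
\item a $(\Gamma_1\cup\Gamma_2,\Gamma_0,\eps)$-filter with source $\n g_x$, whose output neuron feeds $\n g_y$ for every child $y$ of $x$;
\item a $(\Gamma_2,\Gamma_0\cup\Gamma_1,\eps)$-filter with source $\n h_x$, whose output neuron feeds $\n h_y$ for every child $y$ of $x$.
\end{itemize}
In addition, $\n s_x$ feeds $\n g_x$ and $\n h_x$, the neuron $\n h_x$ feeds $\n r_x$, and $\n r_y$ feeds $\n r_x$ for every child $y$ of $x$. All connections that are not part of a filter have weight $W$. The network is periodic and has no directed cycle. Let $o=\n s_{x_0}$, where $x_0$ is at level $0$. This neuron spikes at most once, and we condition on the event that it does, which has positive probability. We call the neurons $\n g_x$ together with their filters the $\n g$-system, and define the $\n h$-system likewise.

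Suppose $\g\in\Gamma_1\cup\Gamma_2$. If $\n g_x$ receives exactly one packet, then with probability at least $1-2\eps$ so does $\n g_y$ for each child $y$. The vertices reached from $x_0$ in this way form a Galton--Watson process of mean at least $(d-1)(1-2\eps)>1$. So the process survives. If $\g\in\Gamma_0$, the expected number of packets received by the neurons $\n g_x$ at level $k$ is at most $((d-1)\eps)^k$. This is summable, so the $\n g$-system has finitely many spikes almost surely. In all cases, each neuron of the $\n g$-system is reached from $o$ by finitely many directed paths, and so spikes finitely often by~\eqref{count}.

Suppose $\g\in\Gamma_0\cup\Gamma_1$. By the same first moment bound, the $\n h$-system has a finite number $n$ of spikes. Then $\n r_x$ spikes at most $n$ times, and it can spike only if $\n h_y$ spiked for $y=x$ or for a descendant $y$ of $x$. Apart from the ancestors of $x_0$, there are finitely many such $x$. A neuron that receives at most $n$ packets of size $W$ stays silent if it has no mark below $\phi(nW)$ during the lifetimes of their units. This has probability at least $(\g/(\g+\phi(nW)))^{nW}$. Hence the activity along the ancestors of $x_0$ also stops almost surely. This proves (a) and (b).

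Now let $\g\in\Gamma_2$. Given that $\n h_x$ receives exactly one packet, let $p_k$ be the probability that $\n r_x$ has a spike later than a spike of some $\n h_y$, with $y$ a descendant $k$ levels below $x$ (and $y=x$ if $k=0$). By~\eqref{free}, $p_0\geq(1-\eps)^2\geq\frac12$. For $k\geq1$, the following is sufficient: $\n h_x$ spikes, its filter emits exactly one spike, the event for $k-1$ occurs at some child, and the first resulting packet at $\n r_x$ has a finite free delay. The events at the children are conditionally independent, so
\[
p_k\geq(1-\eps)^3\big(1-(1-p_{k-1})^2\big).
\]
As $(1-\eps)^3\geq0.9$, induction gives $p_k\geq\frac12$ for all $k$. So with probability at least $\frac12$, the event occurs at $x_0$ for infinitely many $k$. By Lemma~\ref{LemNE}, the time of the first spike at level $k$ tends to infinity. Hence $\n r_{x_0}$ spikes infinitely often with positive probability, which proves (c).
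\end{proof}

On a lattice different paths meet, so a filter has to transmit every input, and not only a single spike.

\begin{Pro}\label{Prop3}
Under the assumptions of Theorem~\ref{Thm4}, there is a circuit that has gain at most $\eps$ for $\g\in B$, and transmits every input with probability at least $1-\eps$ for $\g\in A$.
\end{Pro}

\begin{proof}
Let $A\cup B\subset[a,b]\subset(0,\D)$.

\medskip\noindent{\it Step 1: inputs with few spikes.}
Given $n_0\geq1$ and $\eta>0$, we build a circuit $P$ that has gain at most $\eta$ on $B$ and, on $A$, transmits every input of at most $n_0$ spikes with probability at least $1-\eta$.

Put $T_1=1$. Given $T_j$, Lemma~\ref{Lem2} and~\eqref{one} provide a line that turns any single $T_j$-burst of at most $n_0$ spikes into exactly one spike with probability at least $1-\eta/4$. Let $P_j$ be this line followed by an $(A,B,\eta/(4n_0))$-filter. Choose $T_{j+1}>T_j$ so that the sweep time of $P_j$ exceeds $T_{j+1}$ with probability at most $\eta/4$. Let $P$ consist of $P_1,\dots,P_{n_0}$ in parallel, with a collector for which $q_W(b)\leq\eta/4$. Its gain on $B$ is at most $\eta$.

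An input of at most $n_0$ spikes has fewer than $n_0$ gaps. So for some $j\leq n_0$, no gap lies in $(T_j,T_{j+1}]$. The first $T_j$-burst is then followed by a silence longer than $T_{j+1}$. For $\g\in A$, with probability at least $1-3\eta/4$, this burst alone makes $P_j$ emit a spike before the silence ends. Later input spikes cannot affect this event. Hence $P$ transmits with probability at least $1-\eta$.

\medskip\noindent{\it Step 2: one neuron of weight $1$.}
Let a neuron at rest receive $n$ packets of size $1$ at given times, and emit $N$ spikes. Let $N'$ count the spikes for which exactly one packet arrived since the previous spike, or since the start. Then $n\geq N'+2(N-N')$. The packets counted by $N'$ have finite free delays, so $\E N'\leq n(1-q_1(\g))$. The gain is therefore at most $1-q_1(a)/2$ on $[a,b]$.

On the other hand, $N=0$ requires that there be no mark below $\phi_1$ during the longest of the $n$ lifetimes. So $\p(N=0)\to0$ as $n\to\infty$, uniformly in the arrival times and in $\g\leq b$.

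\medskip\noindent{\it Step 3: all inputs.}
Take a line of weight $1$ and length $L\geq1$ with $(1-q_1(a)/2)^L\leq\eps/2$, and regard its source as neuron $0$. Let $\eta=\eps/(4L)$. Choose $n_0$ so that, in Step 2, $\p(N=0)\leq\eta$ whenever $n>n_0$. Make each of the neurons $0,\dots,L-1$ the source of a copy of $P$. The output neuron is a collector for these copies and the line, with $q_W(b)\leq\eta$. On $B$, the gain is at most $\eps/2+L\eta\leq\eps$.

Let $\g\in A$, and let $N_l$ be the number of spikes of neuron $l$. Except with probability at most $L\eta$, there is no $l$ with $N_{l-1}>n_0$ and $N_l=0$. In that case either $N_L\geq1$, or $1\leq N_l\leq n_0$ for some $l<L$. In the second case, the copy of $P$ at the first such $l$ transmits with conditional probability at least $1-\eta$. The circuit thus fails with probability at most $(L+2)\eta\leq\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm2}]
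Choose $\eps\in(0,1/d)$ so small that oriented site percolation on $\Z^2$ with parameter $1-2\eps$ has an infinite cluster at the origin with positive probability (see~\cite{Dur}). At each $x\in\Z^d$ put a column made of a neuron $\n s_x$ and a copy of the circuit of Proposition~\ref{Prop3} with source $\n s_x$. Its output neuron feeds $\n s_y$ for each of the $d$ points $y$ obtained by adding $1$ to a coordinate of $x$. These connections have a weight $W$ with $q_W\leq\eps$ on $A$. Let $o=\n s_0$, and let the level of $x$ be the sum of its coordinates.

For $\g\in B$, the expected number of spikes of the neurons $\n s_x$ at level $k$ is at most $(d\eps)^k$, and the process dies out. Let $\g\in A$. Given the spikes at all levels below $k\geq1$, the columns at level $k$ receive finitely many packets and evolve independently. Each one that receives a packet emits a spike from its output neuron with probability at least $1-2\eps$. The column at $0$ does so with positive probability. Proceeding level by level, we see that on this event the set of columns that emit a spike dominates the oriented percolation cluster of the origin. So the process survives.

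Finally, let $p$ be the number of neurons in a column. Place the column at $x$ in the cube $px+\{0,\dots,p-1\}^d$, in the same way for each $x$ and with $\n s_x$ at $px$. Give zero weights to the unused sites. This yields periodic weights of finite range on $\Z^d$.
\end{proof}

It remains to classify the sets of survival.

\begin{proof}[Proof of Theorem~\ref{Thm3}]
Consider any network, and let $\pi_n(\g)$ be the probability of at least $n$ spikes. The graph is locally finite and each leak lowers $|\xi|$, so there are finitely many possible paths of the jump chain up to the $n$th spike. Hence $\pi_n$ is continuous. The set of survival is $\bigcup_k\bigcap_n\{\pi_n\geq1/k\}$, which is an $F_\sigma$ set.

Conversely, let $A=\bigcup_{j\geq1}A_j$ with $A_j\subset(0,\D)$ compact and non-empty. (For $A=\varnothing$, take all weights equal to $0$.) Let $I_k$ be compact intervals increasing to $(0,\D)$, and put
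\[
B_{jk}=\{\g\in I_k:\operatorname{dist}(\g,A_j)\geq1/k\}.
\]
Take an infinite line $o=\n s_1\to\n s_2\to\cdots$ of weight $1$. Each $\n s_j$ spikes at most once, and does so with positive probability. Almost surely only finitely many of them spike.

Make $\n s_j$ the source of a {\it branch}, which is an infinite series of stages $k=1,2,\dots$. Stage $k$ is an $(A_j,B_{jk},2^{-k})$-filter followed by a line, whose only purpose is to prevent explosion. By~\eqref{count}, there is a deterministic bound $n\geq1$ on the number of spikes that leave this filter. We give the line weight $W$ and length $\lceil\phi(nW)\rceil$. By Lemma~\ref{Lem1}(a), we can take $W$ so large that the line transmits a single spike with probability at least $1-2^{-k}$ for all $\g\in A_j$.

The spiking rates in this line are at most $\phi(nW)$. Given everything upstream, the time from its first input to its first output therefore dominates a sum of $\lceil\phi(nW)\rceil$ independent exponential variables of rate $\phi(nW)$. By the Paley--Zygmund inequality, this sum exceeds $\frac12$ with probability at least $\frac18$. So only finitely many stages are reached in finite time, and the process does not explode for any $\g>0$.

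If $\g\in A_j$ and $\n s_j$ spikes, a single spike passes through all stages of branch $j$ with probability at least $\prod_k(1-2^{-k})^2>0$. So the process survives. If $\g\in(0,\D)\setminus A$, then for each $j$ we have $\g\in B_{jk}$ for all large $k$. The expected number of spikes leaving stage $k$ of branch $j$ then tends to $0$. Hence every branch has finitely many spikes almost surely, and the process dies out.
\end{proof}

\appendix
\section{Appendix}

\begin{Lem}\label{LemNE}
On a bounded network the process does not explode.
\end{Lem}

\begin{proof}
Let $\lambda=\sup_i\sum_j\wij$. A spike of $i$ changes $|\xi|$ by at most $\lambda-\xi(i)$, which is positive only if $\xi(i)<\lambda$. So~\eqref{G} gives $\mathcal L|\xi|\leq\lambda\phi(\lambda)|\xi|$. The total jump rate is bounded on each set $\{|\xi|\leq n\}$. By Dynkin's formula and Gr\"onwall's lemma for the stopped process, the probability of leaving this set before time $t$ is at most $e^{\lambda\phi(\lambda)t}/n$. Let $n\to\infty$.
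\end{proof}

The case $\D=0$ of the last lemma is due to Nascimento~\cite[Lemma A.1]{Nas}.

\begin{Lem}\label{LemMon}
Suppose that $\phi$ is constant on $\{2,3,\dots\}$, that $\g\geq\D$, and that $0<\g'\leq\g$. On any network, the processes $\xi_t$ and $\xi_t'$ with leakage parameters $\g$ and $\g'$ can be coupled so that $\xi_t\leq\xi_t'$ for all $t$, and every spike of $\xi_t$ is a spike of $\xi_t'$. In particular, global or local survival at $\g$ implies the same at $\g'$.
\end{Lem}

\begin{proof}
At a neuron with potentials $x\leq x'$ in the two processes, we use the following transitions.
\begin{itemize}[nosep]
\item At rate $\phi(x)$, it spikes in both processes.
\item At rate $\phi(x')-\phi(x)$, it spikes in $\xi'$ only, and its potential in $\xi$ is set to $0$. This rate vanishes unless $x=0$ or $x=1<x'$. In the second case it equals $\D$, and the change in $\xi$ is a leak.
\item If $x=x'$, it leaks in both processes at rate $\g'x$, and in $\xi$ alone at rate $(\g-\g')x$.
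\item If $x<x'$, it leaks in $\xi'$ alone at rate $\g'x'$, and in $\xi$ alone at rate $\g x-\D\mathbf 1\{x=1\}$.
\end{itemize}
All rates are non-negative, since $\g\geq\D$ and $\g\geq\g'$. Both marginals have the correct rates, and every transition preserves the order.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBM} S. A. Bethuelsen, E. Broman and S. Mod\'ee. The Zombie Infection Model. arXiv:2607.29409 (2026).

\bibitem{BHW} G. Brightwell, O. H\"aggstr\"om and P. Winkler. Nonmonotonic behavior in hard-core and Widom--Rowlinson models. {\it J. Stat. Phys.} 94 (1999), 415--435.

\bibitem{DH} M. Deijfen and O. H\"aggstr\"om. Nonmonotonic coexistence regions for the two-type Richardson model on graphs. {\it Electron. J. Probab.} 11 (2006), 331--344.

\bibitem{Dur} R. Durrett. Oriented percolation in two dimensions. {\it Ann. Probab.} 12 (1984), 999--1040.

\bibitem{FGGL} P. A. Ferrari, A. Galves, I. Grigorescu and E. L\"ocherbach. Phase transition for infinite systems of spiking neurons. {\it J. Stat. Phys.} 172 (2018), 1564--1575.

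\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. {\it J. Stat. Phys.} 151 (2013), 896--921.

\bibitem{Gut} B. S. Gutkin, C. R. Laing, C. L. Colby, C. C. Chow and G. B. Ermentrout. Turning on and off with excitation: the role of spike-timing asynchrony and synchrony in sustained neural activity. {\it J. Comput. Neurosci.} 11 (2001), 121--134.

\bibitem{Laxa} K. de S. Laxa. Metastability in a stochastic system of spiking neurons with leakage. arXiv:2205.05191 (2022).

\bibitem{MS} E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. {\it J. Franklin Inst.} 262 (1956), 191--208.

\bibitem{Nas} A. M. B. Nascimento. Multiple phase transitions for an infinite system of spiking neurons. arXiv:2102.03416 (2021).

\bibitem{Pem} R. Pemantle. The contact process on trees. {\it Ann. Probab.} 20 (1992), 2089--2116.

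\bibitem{Rog} B. A. Rogozin. An estimate for concentration functions. {\it Theory Probab. Appl.} 6 (1961), 94--97.

\bibitem{RNA} C. Romaro, F. A. Najman and M. Andr\'e. A numerical study of the time of extinction in a class of systems of spiking neurons. arXiv:1911.02609 (2019).

\bibitem{ST} R. H. Schonmann and N. I. Tanaka. Lack of monotonicity in ferromagnetic Ising model phase diagrams. {\it Ann. Appl. Probab.} 8 (1998), 234--245.

\end{thebibliography}

\end{document}
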